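# The Components of Positive Simplex Adjacency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive Simplex Adjacency graph of a linear optimization model joins two feasible bases when they differ by a pivot on a positive entry. Sierksma and Tijssen (2006) gave necessary conditions for this graph to be disconnected. We give a necessary and sufficient condition, describe all connected components, and count them by a product formula based on series and parallel reductions. For rational data, the components of the subgraph belonging to one vertex can be counted in polynomial time, whereas deciding whether the whole graph is connected is strongly NP-complete. We also obtain a sharp quantitative answer to a question of Kruse (1993): if the feasible region has codimension $k$, then the optimal bases of an optimal vertex fall into at most $2^k$ classes under negative pivots.

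*Key words:* Simplex Method, Degeneracy Graphs, Connectivity, Series-Parallel Reductions

## 1. Introduction

The Simplex Adjacency (SA-)graph of a linear optimization model records which feasible bases are one pivot apart. Such graphs go back to the degeneracy graphs of Gal [6]; see also Kruse [8] and Zörnig and Gal [12]. An SA-graph is always connected. The Simplex algorithm, however, pivots only on positive entries, and the subgraph of positive pivots can be disconnected.

Sierksma and Tijssen [11, Theorem 1] proved that in that case the feasible region is unbounded, and every vertex is degenerate and has a disconnected positive subgraph of its own. They deduced that a disconnected graph of negative pivots between optimal bases forces a feasible region that is not full-dimensional, which answered a question in [8]. These are the strongest general results on the problem that we know of. Their conditions are not sufficient, and they do not identify the components.

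This paper determines the components for every nonempty constraint collection. Section 2 treats zero right hand sides, and Section 3 contains the main result, Theorem 3. Section 4 sharpens the answer to Kruse's question, and Section 5 settles the complexity of deciding connectivity.

Recent work on degenerate pivots [1, 9, 10], and on the hardness of finding short pivot sequences [2], mainly concerns the number of pivots. In particular, Sanità [10] observes that a prescribed optimal basis may be unreachable by improving pivots. Here the question is whether a sequence of positive pivots exists at all. We do not require it to be improving, and we do not bound its length.

## 2. Connectivity in Homogeneous Simplex Adjacency Graphs

Let $P=\{Ax\le b;\ x\ge0\}$, with $A\in R^{m\times n}$, be a feasible constraint collection; we allow $m=0$ or $n=0$. Let $E$ index all variables, slacks included. We identify the feasible region $pol(P)$ with $\{x\in R^E:[A\ I_m]x=b,\ x\ge0\}$, and write $V=\ker[A\ I_m]$. A basis $B\subseteq E$, with nonbasic set $N=E\setminus B$, has the tableau
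$$x_i+\sum_{j\in N}t_{ij}x_j=\beta_i\qquad(i\in B).$$
A pivot on $t_{ij}\neq0$ gives the basis $B+j-i$, and is *positive* or *negative* according to the sign of $t_{ij}$. As in [11], $SA(P)$ is the graph of feasible bases and the pivots between them, and $SA(P)_+$ retains only the positive pivots. The subgraph of $SA(P)_+$ induced by the bases of a vertex $v$ is $SA(P)^v_+$. Unless stated otherwise, a *component* is a connected component of the positive graph. An edge of $SA(P)$ whose ends lie in different components is a *barrier*.

For $j\in N$, the *column* $u^j(B)$ is the vector in $V$ with coordinate $1$ at $j$, coordinate $0$ on $N-j$, and coordinate $-t_{ij}$ at $i\in B$. Every $x\in V$ equals $\sum_{j\in N}x_ju^j(B)$. If $u=u^j(B)$ and $B'=B+j-i$, then
$$u^i(B')=\frac{u}{u_i},\qquad u^l(B')=u^l(B)-\frac{u^l_i(B)}{u_i}\,u\quad(l\in N-j).\tag{1}$$
The sets of positive and negative coordinates of $u$ are denoted by $u^+$ and $u^-$. The pivot is therefore positive iff $i\in u^-$. A column is *mixed* if $u^-\neq\emptyset$.

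The first lemma is a device from the proof of [11, Theorem 1(c)].

**Lemma 1** *If $B$ and $B+j-i$ are feasible bases and $u=u^j(B)$ is mixed, then they lie in the same component.*

**Proof.** We may assume $u_i>0$. The ratio test gives $k\in u^-$ such that $B+j-k$ is feasible. At that basis the column of $k$ is $u/u_k$, which is negative at $i$. A second positive pivot thus gives $B+j-i$. ■

In the rest of this section $b=0$. All bases are then feasible, and the graphs depend only on $V$. We call any subspace $V\subseteq R^E$ a *system*, write $G(V)$ and $G_+(V)$ for its two graphs, and let $\kappa(V)$ be the number of components of $G_+(V)$.

We use some standard facts about bases. A set $S$ of variables is nonbasic in some basis iff the coordinates in $S$ are linearly independent on $V$. By basis exchange, the bases disjoint from $S$ then induce a connected subgraph of $G(V)$.

Let $V_D$ be the projection of $V$ onto the coordinates in $D$. The *blocks* of $V$ are the parts of the finest partition of $E$ for which $V=\prod_DV_D$. They are the connected components of the bipartite graph of nonzero entries of any tableau. Consequently, $G_+(V)$ is the Cartesian product of the graphs $G_+(V_D)$. A system with one block is *indecomposable*. If it has at least two variables, its tableaus have no zero row or column, so each variable is basic in some basis and nonbasic in another.

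Distinct variables $i,j$ of an indecomposable system form

- a *series pair* if $x_i=\lambda x_j$ on $V$ for some $\lambda>0$;
- a *parallel pair* if $e_i-\lambda e_j\in V$ for some $\lambda>0$, where $e_i,e_j$ are unit vectors.

These are signed versions of the classical notions for networks and matroids; see Duffin [5] and Brylawski [4]. A system with no such pairs is *reduced*.

A basis is *isolated* if its tableau has no positive entry. The *frozen set* of a component consists of the variables that are nonbasic in all its bases.

The following observation will be used three times. Let $j\ne p$ be nonbasic, $u=u^j(B)$, and $y=u^p(B)$.

> (∗) If the column of $p$ is nonnegative at $B$ and after each pivot in $u$, then $y$ vanishes on $u^+$.

Indeed, $y_j=0$. For any other $k\in u^+$ we have $y_k\ge0$, while (1) gives $u^p_j(B+j-k)=-y_k/u_k\ge0$.

**Lemma 2** *Let $V$ be indecomposable and reduced. Let $\mathcal F$ be a family of bases, and let $I\neq\emptyset$ be a set of variables that are nonbasic in all of them. Call a column $u^j(B)$, $B\in\mathcal F$, free if it is mixed and $j\notin I$. Suppose that, for every free column $u$ of every $B\in\mathcal F$,*

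- *(i) each pivot in $u$ leads to a member of $\mathcal F$;*
- *(ii) the columns $u^p(B)$, $p\in I$, vanish on $u^+$.*

*Then there are no free columns.*

**Proof.** Call $(B,p,u)$ a *contact* if $B\in\mathcal F$, $p\in I$, $u$ is free at $B$, and the supports of $u$ and $y=u^p(B)$ meet.

*Step 1: in a contact, the supports meet exactly in $u^-$.* By (ii), $y$ vanishes on $u^+$. Suppose that $y_k=0$ for some $k\in u^-$. The pivot in $u$ with leaving variable $k$ keeps $y$ unchanged. The new column $u/u_k$ is free and has positive set $u^-$. By (i) and (ii), $y$ also vanishes on $u^-$, a contradiction.

*Step 2: there are no contacts.* Otherwise, choose a contact with $|\mathrm{supp}\,y|$ maximum and, subject to this, with $|u^-|$ minimum. Write $u=u^j(B)$ and, for $k\in u^-$, put $B_k=B+j-k$. The column of $p$ at $B_k$ is $\tilde y=y-(y_k/u_k)u$. It is nonzero throughout $u^+$, and it vanishes on $u^-$ by (ii) at $B_k$. Thus
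$$\mathrm{supp}\,\tilde y=(\mathrm{supp}\,y\setminus u^-)\cup u^+.\tag{2}$$
Since $(B_k,p,u/u_k)$ is a contact, maximality gives $|u^+|\le|u^-|$. If $|u^-|=1$, the support of $u$ is a parallel pair. So $u^-$ contains distinct elements $k,k'$.

These are not a series pair. Hence some column $z=u^l(B)$ satisfies $z_k/u_k\ne z_{k'}/u_{k'}$, and clearly $l\neq j$. Name the two elements so that $z_{k'}/u_{k'}>z_k/u_k$. The column of $l$ at $B_k$ is
$$z'=z-(z_k/u_k)u,\qquad\text{and}\qquad z'_{k'}<0.$$
The free column $u/u_k$ is positive at $k'$, so (ii) shows that $l\notin I$. Therefore $z'$ is free at $B_k$.

Since $z'_{k'}<0$ and $\tilde y_{k'}=0$, Step 1 shows that $z'$ vanishes on the set (2). In particular $z'_j=0$, which means that $z_k=0$ and $z'=z$. So $z$ is free at $B$, and its support meets that of $y$ in a subset of $u^--k$ containing $k'$. By Step 1, $(B,p,z)$ is a contact with $|z^-|<|u^-|$. This contradicts our choice.

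*Step 3.* Suppose the lemma fails, and take a counterexample $(\mathcal F,I)$ with $I$ maximal. Let $B_0\in\mathcal F$ have a free column. We may restrict $\mathcal F$ to the bases reachable from $B_0$ by pivots in free columns. At $B_0$, let $Q$ be the set of rows having a nonzero entry in a column of $I$. Let $J$ be the set of nonbasic variables outside $I$ having a nonzero entry in a row of $Q$.

By Step 2, a free column vanishes on $Q$. Its variable is therefore not in $J$, and by (1) a pivot in it changes neither the columns of $I$ nor the rows of $Q$. By induction, the variables of $J$ are nonbasic throughout $\mathcal F$, and their columns are never free. These columns are thus always nonnegative.

It follows that $(\mathcal F,I\cup J)$ has the same free columns as $(\mathcal F,I)$, and it satisfies (ii) by (∗). Maximality gives $J=\emptyset$. Then $I\cup Q$ is a nonempty union of blocks that omits the variable of a free column at $B_0$. This contradicts indecomposability. ■

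**Theorem 1** *An indecomposable reduced system has at most one isolated basis. The remaining bases, if any, form a single component, whose frozen set is empty.*

**Proof.** We may assume $|E|\ge2$. Put $n=\dim V$ and $C=\{x\in V:x\ge0\}$.

*Step 1: a component $K$ with nonempty frozen set $I$ is a single isolated basis.* A mixed column admits a positive pivot, so the columns of $I$ are nonnegative throughout $K$. By Lemma 1 and (∗), Lemma 2 applies to $(K,I)$. Hence no basis in $K$ has a mixed column.

If there is no barrier, then $G_+(V)$ is connected and has at least two nodes, and Step 1 completes the proof. Assume from now on that a barrier exists.

*Step 2: let $B$ and $B'=B+p-q$ be the ends of any barrier, and let $W=N+q$ be the union of their nonbasic sets. Then $C=\{x\in V:x_W\ge0\}$ and $\dim C=n$.*

Write row $q$ of the tableau of $B$ as $\sum_{r\in X}\alpha_rx_r=0$, with all $\alpha_r\neq0$ and $\alpha_q=1$. Split $X$ into $X^+$ and $X^-$ by the signs of the $\alpha_r$. Then $q\in X^+$ and $p\in X^-$.

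For a basis $H$ with $H\cap X=\{q\}$ and for $r\in X$, put $H[r]=H-q+r$. Row $q$ of $H$ is the same equation, so each $H[r]$ is a basis. The pivot between $H[r]$ and $H[s]$ is positive iff $\alpha_r\alpha_s>0$.

Let $\mathcal F$ consist of those $H$ for which $H$ and $H[p]$ lie in different components, and let $I=X-q$. For $H\in\mathcal F$, $r\in X^+$ and $s\in X^-$, the bases $H[r]$ and $H[s]$ lie in different components. So Lemma 1 gives
$$y^{rs}:=u^s(H[r])\ge0.\tag{3}$$

We verify the hypotheses of Lemma 2. A free column $u$ of $H$ vanishes on $X$, so it is a column of every $H[r]$. Lemma 1, applied at $H$ and at $H[p]$, gives (i). Hence (3) also holds after each pivot in $u$, and (∗), applied at $H[r]$, shows that every $y^{rs}$ vanishes on $u^+$. For $s\in X^-$ we have $u^s(H)=y^{qs}$. For $r\in X^+-q$, formula (1) shows that $u^r(H)$ is a multiple of $y^{rp}-y^{qp}$. This gives (ii).

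By Lemma 2, $u^j(B)\ge0$ for all $j\in N\setminus X$. Now take $H=B$, and let $x\in V$ satisfy $x_W\ge0$. The restriction of $y^{rs}$ to $X$ has support $\{r,s\}$. These restrictions generate the cone of nonnegative solutions of $\sum_{r\in X}\alpha_rx_r=0$. Hence some nonnegative combination $y$ of the $y^{rs}$ agrees with $x$ on $X$. Since $y$ vanishes on $N\setminus X$, comparison on $N$ gives
$$x=y+\sum_{j\in N\setminus X}x_ju^j(B)\ge0.$$
Finally, the $\alpha_r$ take both signs, so $V$ contains a vector that is strictly positive on $W$. Thus $\dim C=n$.

*Step 3.* Let $\Phi$ be the set of variables whose sign constraints define facets of $C$. As there are no series pairs, each facet is defined by exactly one variable. So $\Phi\subseteq W$ for every barrier. Since $C$ is pointed, the coordinates in $\Phi$ have rank $n$ on $V$. There are two cases.

(A) $|\Phi|=n+1$. Then every barrier has $W=\Phi$.

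(B) $|\Phi|=n$. Then $B^*=E\setminus\Phi$ is a basis, and it is isolated because $x_\Phi\ge0$ implies $x\ge0$. In the notation of Step 2, $B^*=B[r]$ for some $r\in X$. No other coefficient has the sign of $\alpha_r$, so $r\in\{p,q\}$. Thus every barrier has $B^*$ as an end.

For $i\notin\Phi$, the bases omitting $i$ induce a nonempty connected subgraph of $G(V)$. In both cases this subgraph contains no barrier. Moreover, two distinct coordinates $i,i'\notin\Phi$ are linearly independent on $V$: they are nonzero, they are not a series pair, and they are not negatively proportional since $\dim C=n$. So some basis omits both. Consequently, all bases that omit a variable outside $\Phi$ lie in one component $K_0$.

Suppose (A) holds. If $E=\Phi$, then $V$ is given by a single equation with all coefficients nonzero. Either two coefficients have the same sign and give a parallel pair, or $|E|=2$ and there is a series pair. So there is some $i\notin\Phi$. At each end of a barrier, $i$ is basic and has a nonzero row. A pivot in that row leads into $K_0$, and it is not a barrier, by (A). Both ends then lie in $K_0$, a contradiction.

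So (B) holds, and the components are $\{B^*\}$ and $K_0$. The nonbasic set of any isolated basis defines $C$ and therefore equals $\Phi$. Hence $B^*$ is the only isolated basis, and by Step 1 the frozen set of $K_0$ is empty. ■

Now let $V$ be any indecomposable system. Give each variable the weight $w_j=1$, and perform the following *reductions* in any order, for as long as possible.

- For a series pair $i,j$, project out the coordinate $i$ and replace $w_j$ by $w_i+w_j$.
- For a parallel pair $i,j$, set $x_i=0$, drop $i$, and replace $w_j$ by $w_iw_j$.

Both preserve indecomposability, since a decomposition of the smaller system extends by placing $i$ with $j$. The result is an indecomposable reduced system $\bar V$. If it has an isolated basis, let $N^*$ be the nonbasic set of that basis.

**Theorem 2** *For an indecomposable system $V$, the following hold.*

*(a) Distinct components have distinct frozen sets.*

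*(b) With the final weights, and with an empty product equal to $1$,*
$$\kappa(V)=\begin{cases}1&\text{if $\bar V$ has no isolated basis,}\\ \prod_{j\in N^*}w_j&\text{if $\bar V$ has only one variable,}\\ 1+\prod_{j\in N^*}w_j&\text{otherwise.}\end{cases}$$

*(c) $\kappa(V)\ge2$ iff zero or more reductions turn $V$ into a system that has at least two variables and an isolated basis. In that case $V$ contains a strictly positive vector.*

*(d) $\kappa(V)\le2^{m(V)}$, where $m(V)$ is the size of a basis.*

**Proof.** Let $V'$ arise from $V$ by one reduction of a pair $i,j$. Interchanging $i$ and $j$ preserves $V$ up to positive scaling of coordinates, so it is an automorphism of $G_+(V)$.

*Parallel pair.* No basis contains both variables. The bases omitting $i$ induce $G_+(V')$. Each remaining basis $B$ is joined to $B-i+j$ by a positive edge. Replacing $i$ by $j$ maps every positive edge to a positive edge or to a single node. Hence the components of $G_+(V)$ and $G_+(V')$ correspond bijectively. A frozen set $S$ of $V'$ becomes $S+i$ if $j\in S$, and is unchanged otherwise.

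*Series pair.* No basis omits both variables. The bases containing $i$ induce a copy of $G_+(V')$, and so do the bases containing $j$. An edge of $G(V)$ between a basis omitting $i$ and a basis omitting $j$ exchanges these two variables. It is negative, because its row is $x_i-\lambda x_j=0$. Thus $G_+(V)$ consists of two copies of $G_+(V')$, glued along the bases of $V'$ that contain $j$. A component of $G_+(V')$ with frozen set $S$ gives one component, with frozen set $S$, if $j\notin S$. If $j\in S$, it gives two, with frozen sets $S$ and $S-j+i$.

(a) This holds for $\bar V$ by Theorem 1, and both rules preserve it.

(b) Let $S(K)$ be the frozen set of $K$. By the two rules, the sum
$$\sum_K\ \prod_{j\in S(K)}w_j$$
over all components is unchanged by a reduction. Initially it is $\kappa(V)$, and Theorem 1 evaluates it for $\bar V$.

(c) A system as described has at least two bases, one of them isolated, and undoing a reduction never lowers $\kappa$. Conversely, let $\kappa(V)\ge2$. If $\bar V$ has at least two variables, it has an isolated basis by (b). Otherwise $\bar V$ is the real line. The last reduction was then applied to a system $x_i-\lambda x_j=0$ in two variables, which has an isolated basis.

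The sum of the columns at such an isolated basis is strictly positive, since no row is zero. A strictly positive vector lifts directly through a series reduction. It lifts through a parallel reduction after adding a small positive multiple of $e_i-\lambda e_j$.

(d) The bound holds for $\bar V$, because $\kappa(\bar V)\le2$ and a system with $m=0$ has one basis. Undoing a parallel reduction changes neither side. Undoing a series reduction raises $m$ by one and at most doubles $\kappa$. ■

As a first example, the system of
$$P=\{-x_1-x_2\le0;\ -x_1-2x_2\le0;\ x_1,x_2\ge0\}$$
is reduced. Its slack basis is isolated, and the other five bases form one component. Next, consider the system
$$x_1+x_2=x_3+x_4=x_5+x_6.$$
Three parallel and two series reductions leave one nonbasic variable of weight $3$. So there are three components, although no basis of the original system is isolated. Their frozen sets are $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$.

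To pass to general right hand sides, we need to know the effect of allowing the pivots along one extreme ray. Let $y$ generate an extreme ray of $\{x\in V:x\ge0\}$. Let $G_y(V)$ be $G_+(V)$ together with all pivots in columns that are positive multiples of $y$. Part (a) below uses a known support argument; compare [1, 9].

**Lemma 3** *(a) Every component of $G_+(V)$ contains a basis with a column that is a positive multiple of $y$.*

*(b) If $V$ is indecomposable, then $G_y(V)$ is connected.*

**Proof.** Put $Y=\mathrm{supp}\,y$. By extremality, every vector of $V$ with support in $Y$ is a multiple of $y$.

(a) Choose $B$ in the component with $|B\cap Y|$ maximum. We have $y=\sum_{j\in Y\setminus B}y_ju^j(B)$, with positive coefficients. If one of these columns is nonzero at some $k\notin Y$, then one of them is negative at $k$. This gives a positive pivot that increases $|B\cap Y|$, which is impossible. So these columns have support in $Y$ and are positive multiples of $y$.

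(b) We use induction on $|E|$. Suppose $V$ is reduced and $G_+(V)$ is disconnected. By Theorem 1, there are two components, one of which is an isolated basis. By (a), that basis has a multiple of $y$ as a column. A pivot in this column joins the two components.

Suppose $i,j$ is a parallel pair. Since $e_i-\lambda e_j$ is not a multiple of $y$, we may name the pair so that $y_i=0$. Then $G_y(V')$ is a connected subgraph of $G_y(V)$, and every other node is adjacent to it.

Suppose $i,j$ is a series pair, and let $y'$ be the projection of $y$. Two copies of the connected graph $G_{y'}(V')$ cover the nodes of $G_y(V)$. If $|E|\ge3$, then $j$ belongs to some basis of $V'$, so the copies meet. If $|E|=2$, the two bases are joined by a pivot in $y$. ■

## 3. Connectivity in General Simplex Adjacency Graphs

Let $b$ be arbitrary again. For a vertex $v$ of $pol(P)$, put $Z(v)=\{j\in E:v_j=0\}$. The projection of $V$ onto $Z(v)$ is injective. The map $B\mapsto B\cap Z(v)$ identifies the bases of $v$ with the bases of $V_{Z(v)}$, whose tableaus consist of the rows with $\beta_i=0$. We call the blocks of $V_{Z(v)}$ the *blocks at $v$*. Thus $SA(P)^v_+$ is the Cartesian product of the graphs $G_+(V_D)$ over the blocks $D$ at $v$.

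The edge directions of $pol(P)$ at $v$ project to the extreme rays of the product of the cones $\{x\in V_D:x\ge0\}$. Each edge direction is therefore nonzero on exactly one block at $v$.

A set of variables is a *persistent block* if it is a block at every vertex.

**Lemma 4** *The two variables exchanged by a barrier of $SA(P)$ belong to a persistent block.*

**Proof.** Call a block $D$ at $v$ *separating* if two bases of $v$ agree outside $D$ and lie in different components of $SA(P)_+$. A barrier is a negative pivot between feasible bases, so it has step length zero. Its two variables thus lie in a separating block at some vertex. We show that every separating block is persistent.

Let $D$ be separating at $v$, and let $v'$ be an adjacent vertex. We first claim that $d=v'-v$ vanishes on $D$. Otherwise, $y=d_D$ generates an extreme ray for $V_D$, and $d$ vanishes on $Z(v)\setminus D$. Consider the bases of v with any fixed part outside $D$. If a column of $V_D$ is a positive multiple of $y$, then by injectivity the corresponding column for $P$ is a positive multiple of $d$. That column is mixed, because the edge is bounded. By Lemmas 1 and 3(b), all these bases lie in one component of $SA(P)_+$. This contradiction proves the claim.

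Hence $D\subseteq Z(v')$. Since $V_D$ is indecomposable, $D$ lies in a block $D'$ at $v'$. Let $B_1,B_2$ be bases showing that $D$ is separating at $v$. They agree on the block at $v$ on which $d$ is nonzero. By Lemma 3(a), we can perform the same positive pivots in that block on both bases, until they have a common column $u^j$ that is a positive multiple of $d$.

Choose $k$ with $v_k>0=v'_k$. Positive pivots lead to $B_1+j-k$ and $B_2+j-k$. These are bases of $v'$ that agree outside $D$ and lie in different components. So $D'$ is separating at $v'$.

The claim, applied at $v'$, gives $D'\subseteq Z(v)$. Since $V_{D'}$ is indecomposable and $D'\supseteq D$, we get $D'=D$. Thus $D$ is a separating block at each neighbor of $v$. The vertices and bounded edges of $pol(P)$ form a connected graph, so $D$ is persistent. ■

**Theorem 3** *For every feasible constraint collection $P$, the following hold.*

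*(a) Feasible bases $B$ and $B'$ lie in the same component of $SA(P)_+$ iff, for every persistent block $D$, the bases $B\cap D$ and $B'\cap D$ lie in the same component of $G_+(V_D)$.*

*(b) The number of components of $SA(P)_+$ is*
$$\prod_{D\text{ persistent}}\kappa(V_D),$$
*where each factor is given by Theorem 2(b).*

*(c) $SA(P)_+$ is disconnected iff zero or more series and parallel reductions turn some persistent block into a system that has at least two variables and a tableau without positive entries.*

*(d) If some feasible basis has exactly $\sigma$ basic variables of value zero, then there are at most $2^\sigma$ components.*

*(e) If $D$ is persistent and $\kappa(V_D)\ge2$, then $pol(P)$ has a recession direction that is strictly positive on $D$.*

**Proof.** (a) Every feasible basis meets a persistent block $D$ in a basis of $V_D$. In particular, $|B\cap D|$ is constant. An edge of $SA(P)$ therefore either leaves $B\cap D$ unchanged or is a pivot, of the same sign, in $V_D$. This proves necessity.

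For sufficiency, let $U$ be the union of the persistent blocks. By positive pivots at the vertex of $B$, we may arrange that $B\cap U=B'\cap U$. The graph $SA(P)$ is connected [11, Theorem 2], so it contains a path from $B$ to $B'$. Replace each basis $H$ on this path by
$$(H\setminus U)\cup(B\cap U),$$
which is a basis of the same vertex as $H$. Consecutive bases are now equal or differ by an exchange outside $U$. By Lemma 4, no such exchange is a barrier.

(b) Every choice of bases of the persistent blocks extends to a feasible basis at any vertex. Now apply (a).

(c) Combine (b) with Theorem 2(c).

(d) The persistent blocks are disjoint, and their variables vanish at every vertex. So $\sum_Dm(V_D)\le\sigma$. Apply (b) and Theorem 2(d).

(e) By Theorem 2(c), $V_D$ contains a strictly positive vector. Write it as a sum of generators of extreme rays. Each generator lifts to an edge direction at a fixed vertex. That edge is unbounded, since the variables of $D$ vanish at all vertices. The sum of these directions has the required property. ■

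Parts (b), (d) and (e) imply the conditions of Sierksma and Tijssen quoted in the introduction. The bound in (d) is attained by $\{-x\le0;\ x\ge0\}$ with $x\in R^\sigma$, whose positive graph consists of $2^\sigma$ isolated nodes.

The following example shows why persistence is needed. Let
$$P=\{-x_1\le0;\ -x_2\le0;\ -x_1-x_2\le-1;\ x_1,x_2\ge0\},$$
with slacks $x_3,x_4,x_5$. The region is unbounded and has two vertices. At $(x_1,x_2)=(0,1)$ the blocks are $\{1,3\}$ and $\{5\}$. At $(1,0)$ they are $\{2,4\}$ and $\{5\}$. Both vertices are degenerate, and both have disconnected positive graphs. However, the only persistent block is $\{5\}$, so $SA(P)_+$ is connected. It is a cycle of length four.

## 4. Optimality and Negative Pivots

Consider $\max\{c^Tx:Ax\le b;\ x\ge0\}$, with optimal value $f^*$ and an optimal vertex $v$. At a basis $B$ of $v$, the objective function has the form $f^*-\sum_{j\in N}\gamma_jx_j$. The basis is *optimal* if $\gamma\ge0$. The graph $OptSA(P)^v_-$ consists of the optimal bases of $v$ and the negative pivots between them.

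We recall the duality of [11, Theorem 3]. Fix an optimal basis $B$ of $v$, let $T$ be the submatrix of $(t_{ij})$ formed by the rows with $\beta_i=0$, and put
$$P'=\{-T^T\pi\le\gamma;\ \pi\ge0\}.$$
Index the variables of $P'$ by $B\cap Z(v)$ and its slacks by $N$. The equations of $P'$ then say exactly that
$$\sum_{k\in Z(v)}\pi_kx_k=f^*-c^Tx\quad\text{whenever }[A\ I_m]x=b,\tag{4}$$
where $c$ is extended by zeros on the slacks.

This description does not depend on $B$. It shows that the bases of $P'$ are the nonbasic sets of the bases of $v$. Corresponding tableaus are negative transposes, and feasibility for $P'$ is optimality for $P$. Hence
$$OptSA(P)^v_-\cong SA(P')_+.\tag{5}$$

**Theorem 4** *The number of components of $OptSA(P)^v_-$ is given by Theorem 3(b), applied to $P'$. It is at most*
$$2^{\,n-\dim pol(P)}.$$
*This bound is attained for every $n$ and every dimension between $0$ and $n$.*

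**Proof.** The first assertion follows from (5). Let $U$ be the union of those persistent blocks of $P'$ that have $\kappa\ge2$. Since $N$ is a feasible basis of $P'$, Theorem 2(d) bounds the number of components by $2^{|N\cap U|}$.

By Theorem 3(e), $pol(P')$ has a recession direction $\rho\ge0$ that is strictly positive on $U$. By (4), $\sum_k\rho_kx_k=0$ on $pol(P)$. So all variables in $U$ vanish on $pol(P)$. The $n$ variables in $N$ are independent affine coordinates on $\{x:[A\ I_m]x=b\}$. Therefore $\dim pol(P)\le n-|N\cap U|$, which proves the bound.

For sharpness, take $c=0$ and $v=0$, with constraints $x_i\le0$ for $i\le k$ and $x_i\le1$ for $k<i\le n$. The dimension is $n-k$. The vertex has $2^k$ bases, all optimal, and every pivot between them is positive. ■

The case $\dim pol(P)=n$ is the answer to Kruse's question given in [11, Theorem 4].

## 5. Complexity of Connectivity in Simplex Adjacency Graphs

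The only part of Theorem 3 that involves more than one vertex is persistence. The next theorem shows that this is where the computational difficulty lies. Unbounded flow polyhedra have been used for related hardness results by Boros, Elbassioni, Gurvich and Tiwary [3].

**Theorem 5** *Let the data be rational.*

*(a) Given a vertex $v$, one can in polynomial time count the components of $SA(P)^v_+$ and decide whether two given bases of $v$ lie in the same component of this graph.*

*(b) Each of the following problems is strongly NP-complete: deciding whether $SA(P)_+$ is connected; deciding whether two given feasible bases are joined by a path in $SA(P)_+$; and deciding whether $OptSA(P)^v_-$ is connected for a given optimal vertex $v$.*

**Proof.** (a) Read the blocks from a tableau at $v$, and treat them separately. Series and parallel pairs are found by linear algebra. A series pair has a basic member, whose row we delete. A parallel pair has a nonbasic member, whose column we delete. This produces the weights and a tableau of $\bar V$ that is a submatrix of the original one.

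If $\bar V$ has an isolated basis, its cone is simplicial and full-dimensional. As there are no series pairs, $N^*$ is then exactly the set of variables whose sign constraints are not implied by the others. Compute that set by linear programming, test whether its complement is an isolated basis, and apply Theorem 2(b).

To find the component of a given basis, start the reductions from its tableau. By Theorem 1, the final frozen set is the whole nonbasic set if the final tableau has no positive entry, and is empty otherwise. The rules in the proof of Theorem 2 recover the original frozen set. By Theorem 2(a), this set identifies the component.

(b) *Membership in NP.* A certificate for connectivity starts with a feasible basis, with vertex $v$ say. For each block $D$ at $v$ with $\kappa(V_D)\ge2$, it supplies a feasible basis at whose vertex $D$ is not a block.

For a path between $B$ and $B'$, consider each block $D$ at the vertex of $B$. Either supply such a witness of nonpersistence, or check that $D$ is also a block at the vertex of $B'$ and that $B\cap D$ and $B'\cap D$ lie in the same component of $G_+(V_D)$.

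These certificates are correct by Theorem 3, and can be checked by part (a). The third problem reduces to the first by (5).

*Hardness.* Deciding whether a loopless digraph on $k\ge2$ nodes has a directed Hamiltonian path is NP-complete [7]. Add a source with an arc to every original node, and a sink with an arc from every original node. Take nonnegative variables $f_a$ for the arcs, and three further nonnegative variables $\ell,s,s'$. Impose the equations of a unit flow from source to sink, with one redundant equation omitted, and
$$2\sum_af_a+\ell-s=2k+1,\qquad s-s'=0.$$
Let $F$ be the spanning tree consisting of all arcs from the source and one arc to the sink. Both $B=F\cup\{\ell,s\}$ and $B'=F\cup\{\ell,s'\}$ are feasible bases. Solving for $B$ gives a constraint collection $P=\{Ax\le b;\ x\ge0\}$, with $b\ge0$ and integer entries of absolute value $O(k)$.

Suppose there is no Hamiltonian path. Every basis contains $s$ or $s'$. The coefficient vectors of $\ell,s,s'$ are dependent, so a basis containing both $s$ and $s'$ omits $\ell$, and its arcs form a spanning tree. If it were feasible, $f$ would be a directed source-to-sink path with $h$ arcs, and $s=2h-2k-1\ge0$. Then $h\ge k+1$, and the path would visit every node.

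So each feasible basis contains exactly one of $s,s'$. The pivot exchanging them is negative. Hence $B$ and $B'$ lie in different components.

Now suppose there is a Hamiltonian path. A simple source-to-sink path with $h\le k$ arcs gives a vertex with $\ell=2k+1-2h>0$ and $s=s'=0$. A path with $k+1$ arcs gives a vertex with $\ell=0$ and $s=s'=1$. Both kinds occur, and every arc lies on a simple source-to-sink path. Thus every variable is positive at some vertex. There is no persistent block, so $SA(P)_+$ is connected by Theorem 3.

This proves hardness of the first two problems. For the third, consider
$$\max\{-b^Ty:-A^Ty\le0;\ y\ge0\}$$
at the optimal vertex $y=0$. Its slack basis is optimal, and the construction of Section 4 returns $P$. By (5), its negative optimal SA-graph is isomorphic to $SA(P)_+$. ■

## References

[1] A.E. Black, S. Kafer, L. Sanità (2026), "Escaping Degeneracy by Following Shadow Edges", arXiv:2610.12130.

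[2] A.E. Black, R. Steiner (2026), "Finding Short Paths on Simple Polytopes", arXiv:2603.05482.

[3] E. Boros, K. Elbassioni, V. Gurvich, H.R. Tiwary (2008), "Characterization of the Vertices and Extreme Directions of the Negative Cycles Polyhedron and Hardness of Generating Vertices of 0/1-Polyhedra", arXiv:0801.3790.

[4] T.H. Brylawski (1971), "A Combinatorial Model for Series-Parallel Networks", *Transactions of the American Mathematical Society* **154**, pp. 1–22.

[5] R.J. Duffin (1965), "Topology of Series-Parallel Networks", *Journal of Mathematical Analysis and Applications* **10**, pp. 303–318.

[6] T. Gal (1985), "On the Structure of the Set Bases of a Degenerate Point", *Journal of Optimization Theory and Applications* **45**, pp. 577–589.

[7] M.R. Garey, D.S. Johnson (1979), *Computers and Intractability*, Freeman, San Francisco.

[8] H.-J. Kruse (1993), "On Some Properties of o-Degeneracy Graphs", *Annals of Operations Research* **46/47**.

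[9] K. Kukharenko, L. Sanità (2026), "On the Number of Degenerate Simplex Pivots", *Mathematical Programming* **216**, pp. 757–791.

[10] L. Sanità (2026), "Polynomial Sequences of Simplex Pivots on 0/1-Polytopes", arXiv:2611.26830.

[11] G. Sierksma, G.A. Tijssen (2006), "Simplex Adjacency Graphs in Linear Optimization", *Algorithmic Operations Research* **1**, pp. 46–51.

[12] P. Zörnig, T. Gal (1996), "On the Connectedness of Optimum-Degeneracy Graphs", *European Journal of Operational Research* **95**, pp. 155–166.
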